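# Certifiable Sharpness as a Function of Batch Size: An Exact Threshold for Delocalised Hessian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest eigenvalue of the Hessian, or sharpness, limits the learning rate. It is usually measured on a mini-batch, which inflates it. We determine what one batch of independent sample Hessians can certify about the sharpness $\lambda_1$ of their mean. The mean may have full rank and the noise may have unknown correlations. We work in high dimension, with a batch size that is at least a fixed positive power of the dimension.

The answer is an explicit number $\lambda_*\ge\lambda_1$, defined by the first two moments and the batch size. For delocalised mean-field noise of bounded kurtosis, a polynomial-time estimator finds $\lambda_*$ to any fixed accuracy. Conversely, for every such mean and covariance, no upper confidence bound for $\lambda_1$ can asymptotically go below $\lambda_*$ when the samples are Gaussian. If $\lambda_1$ is simple and isolated, we obtain an exact critical batch size. Above it, $\lambda_1$ is estimated at a polynomial rate, for any delocalised noise with finite second moments.

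**Keywords:** Batch Hessian, True Hessian, Random Matrix Theory, Spectrum Estimation, Phase Transitions, Learning Rates

## 1 Introduction

The curvature of a large model is measured on samples. Granziol, Zohren and Roberts (2022) modelled the resulting batch Hessian as a low-rank matrix plus semicircular noise, and used the inflation of its top eigenvalue to explain learning rate scaling rules. They also suggested running their formula backwards, to recover the full-data sharpness from a subset of the data and its Hessian variance. They further asked how much the observed Hessian says about the Hessian of the true risk.

This paper treats that inverse problem without a low-rank or semicircular model. We observe independent, identically distributed symmetric $P\times P$ matrices $H_i=H+\epsilon_i$, $i\le B$. Their mean $H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_P$. For $z>\lambda_1$, put $G(z)=(zI-H)^{-1}$ and

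$$
\rho(z)=\frac1B\Big\|\mathbb E\big[(G^{1/2}\epsilon_1G^{1/2})\otimes(G^{1/2}\epsilon_1G^{1/2})\big]\Big\|,\qquad
\lambda_*=\inf\{z>\lambda_1:\rho(z)\le1\}.\tag{1}
$$

Section 4.1 states three conditions on the noise: delocalisation (A1), a mean-field bound (A2) and bounded kurtosis (A3). As $P\to\infty$, we prove the following.

- Under (A1)–(A3), one polynomial-time estimator finds $\lambda_*$ to any fixed accuracy, without knowing the covariance. This gives an upper confidence bound for the sharpness.
- For each mean and covariance obeying (A1) and (A2), this bound cannot be improved for Gaussian samples, even with known covariance and unlimited computation.
- For a simple isolated top eigenvalue there is an explicit critical batch size. Above it, (A1) alone gives an estimate of $\lambda_1$ with polynomially small error. Below it, under (A1) and (A2), uniformly consistent estimation is impossible for Gaussian samples.
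- For Gauss-Newton matrices with comparable directional moments, the batch size needed is governed by $\operatorname{Tr}H^2$. The batch Hessian of low-rank samples needs a batch size of order $\operatorname{Tr}H$, which can be polynomially larger.

Section 2 discusses motivation and earlier work, and Section 3 gives examples. Section 4 sets up the framework, and Section 5 contains the main theorem. Section 6 derives the critical batch size, and Section 7 treats positive semi-definite samples. The appendices prove three lemmas.

## 2 Motivation

The batch Hessian $H_{batch}=B^{-1}\sum_iH_i$ is unbiased for $H$, but its top eigenvalue is biased upwards. A correction derived for one random matrix ensemble need not hold for another. We therefore ask what can be achieved without knowing the ensemble, and whether any method could do better.

### 2.1 Practical Applicability

**Learning rate selection:** Gradient descent on a positive definite quadratic converges from every starting point exactly when its learning rate lies in $(0,2/\lambda_1)$. The mean iterate of SGD follows gradient descent, so $2/\lambda_1$ is a ceiling at every batch size. In the setting of Theorem 5, $2/\lambda_*$ is asymptotically the largest full-batch learning rate that a batch of size $B$ can certify.

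**Curvature measurement:** Our estimators apply the sample Hessians separately before averaging. They can be consistent when the top eigenvalue of the batch Hessian diverges.

### 2.2 Related Work

**The forward problem:** Outlier transitions go back to Baik, Ben Arous and Péché (2005); see also Benaych-Georges and Nadakuditi (2011) and Bai and Yao (2012). Bandeira, Boedihardjo and van Handel (2023) and Bandeira, Cipolloni, Schröder and van Handel (2024) locate the spectral edges of general correlated Gaussian matrices. Brailovskaya and van Handel (2024) extend this theory to sums of small independent matrices. The idea that crossing terms are small comes from this line of work and from Tropp (2018). An operator of the form in (1) also governs the stability of the matrix Dyson equation (Ajanki, Erdős and Krüger, 2019). These results describe the spectrum of the observed matrix, whereas we optimise over all estimators.

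**Spectrum estimation:** El Karoui (2008) and Mestre (2008) invert the Marchenko-Pastur map for linear images of independent coordinates. Ameli et al. (2026) extrapolate spectral densities using free probability. Kong and Valiant (2017) estimate moments of a covariance matrix through products over distinct samples, and our statistic has the same origin. We analyse its fully symmetrised version at logarithmic degree.

**Self-avoiding walks:** The closest algorithmic result is by Ding, Hopkins and Steurer (2020), building on Hopkins and Steurer (2017). They reach the spiked Wigner threshold with only second moments, for a rank-one mean and independent noise entries. Stephan and Massoulié (2022) treat independent entries with a variance profile. Our walks avoid repeated *samples*, so the entries within a sample may be dependent. Like Ding, Hopkins and Steurer, we use the colour coding of Alon, Yuster and Zwick (1995).

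**Lower bounds:** Second moment lower bounds for spiked models were developed by Montanari, Reichman and Zeitouni (2015) and Perry et al. (2018). De and Kunisky (2025) treat independent entries with a variance profile. We pass a Gaussian rank-one spike through the covariance operator of the noise. This produces a matching lower bound for correlated noise and full-rank means.

## 3 Illustration of the Key Result

Suppose first that $\mathbb E\,\epsilon_{ab}\epsilon_{cd}=\sigma^2(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})$, and that $s^2=P\sigma^2/B$ is fixed. Then

$$\rho(z)=\frac{\sigma^2}{B}\big(\operatorname{Tr}G(z)^2+O(\|G(z)\|^2)\big).$$

For Gaussian noise and $H$ of fixed rank, the limits are as follows.

| | Top eigenvalue of $H_{batch}$ | $\lambda_*$ |
|---|---|---|
| $\lambda_1>s$ | $\lambda_1+s^2/\lambda_1$ | $\lambda_1$ |
| $\lambda_1\le s$ | $2s$ | $s$ |

Next take $H_i=w_ix_ix_i^T$ with $x_i\sim\mathcal N(0,H)$. Here $w_i\ge0$ is an independent weight with a fixed law, mean one and finite variance. If $\|H\|$ is bounded and $\lambda_1$ is simple and isolated, the critical batch size of Section 6 is

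$$B_c=\mathbb E[w_1^2]\sum_{j\ge2}\frac{\lambda_j^2}{(\lambda_1-\lambda_j)^2}+O(1).$$

For $w_i=1$ this is the classical outlier threshold. If $w_i$ is unbounded and $\operatorname{Tr}H\asymp P\asymp B$, then $\lambda_1(H_{batch})\ge\max_iw_i|x_i|^2/B\to\infty$. Our estimator still converges to $\lambda_1$ whenever $B/B_c$ stays above one by a fixed margin.

## 4 A Tensor Approach to the Batch Hessian

Fix the network weights independently of the batch, and let $H_i$ be the loss Hessian of sample $i$. For draws from the data distribution, $H$ is the true Hessian. For draws with replacement from a dataset, it is the empirical Hessian. We use only that the $H_i$ are i.i.d. real symmetric matrices with finite second moments.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $(B)_m=B(B-1)\cdots(B-m+1)$.

### 4.1 Properties of the fluctuation tensor

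The covariance of $H_{batch}$ is the tensor

$$T_{abcd}=B^{-1}\,\mathbb E\,\epsilon_{ab}\epsilon_{cd}=\sum_l(K_l)_{ab}(K_l)_{cd},$$

where the $K_l$ are linearly independent real symmetric matrices. Splitting the four indices into inputs and outputs turns $T$ into a matrix, called a *flattening*. We need three flattening norms.

- The splits $ac|bd$ and $ad|bc$ have norm $\rho(T)=\|\sum_lK_l\otimes K_l\|$. This is the norm of the self-adjoint map $\mathcal S(X)=\sum_lK_lXK_l$.
- Every split of one index against three has norm $\mu(T)=B^{-1}\|\mathbb E[\operatorname{Tr}(\epsilon_1\epsilon_2)\,\epsilon_1\epsilon_2]\|^{1/2}$.
- Every split has norm at most $\tau(T)=\|T\|_F=B^{-1}\|\operatorname{Tr}(\epsilon_1\epsilon_2)\|_2$.

Let $\sigma_*(T)$ be the supremum of $B^{-1/2}\|x^T\epsilon_1y\|_2$ over complex unit vectors, and put $\nu=\sigma_*+\mu$. Note that $\sigma_*^2\le\mu$.

Fix constants $a\in(0,1]$ and $L\ge3$. Our conditions are:

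- **(A1) Delocalisation.** $\|H\|\le L$, $\rho(T)\le L^2$, $B\ge P^a$ and $\mu(T)\le P^{-a}$.
- **(A2) Mean field.** $\tau(T)\le L^2$.
- **(A3) Kurtosis.** $\mathbb E[\operatorname{Tr}(M\epsilon_1)^4]\le L\,(\mathbb E[\operatorname{Tr}(M\epsilon_1)^2])^2$ for all real matrices $M$.

The first two bounds in (A1) fix the scale. The Wigner noise of Section 3 has $\mu=O(P^{-1/2})$ and $\tau=O(1)$, and every Gaussian law satisfies (A3). For noise of order one, (A1) excludes diagonal matrices and (A2) excludes narrow band matrices.

"With high probability" means with probability tending to one as $P\to\infty$, uniformly over the models considered. Estimators may be randomised and may depend on the fixed constants. Running times count arithmetic operations, and their exponents may depend on those constants.

For $W\succeq0$, let $T_W$ be the tensor of $W^{1/2}\epsilon_1W^{1/2}$, so that $\rho(z)=\rho(T_{G(z)})$. If $0\preceq W'\preceq cW$, then $W'^{1/2}=DW^{1/2}$ with $\|D\|\le\sqrt c$. Hence

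$$\rho(T_{W'})\le c^2\rho(T_W),\quad\text{and likewise for }\mu\text{ and }\tau.\tag{2}$$

Thus $\rho(z)$ is non-increasing. Under (A1), (2) also gives $\lambda_*\le2L$ and

$$\rho(z')\le\Big(1-\frac{z'-z}{3L}\Big)^2\rho(z)\qquad(\lambda_1<z<z'\le2L).\tag{3}$$

A *network* consists of tensors placed at vertices, with one leg for each index. Some legs of distinct vertices are joined in pairs through matrices. The remaining *free* legs are contracted with vectors. The following standard bound appears, in a related form, in Mingo and Speicher (2012).

**Lemma 1.** *Suppose all joining matrices and all vectors have norm at most one. Order the vertices. Call a joined leg incoming if it leads to an earlier vertex, and outgoing otherwise. Declare each free leg incoming or outgoing at will. Then the absolute value of the network is at most the product, over the vertices, of the norms of the flattenings from incoming to outgoing legs.*

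**Proof.** Start with the tensor product of the incoming vectors. Apply the vertex flattenings in order, each followed by the matrices on its outgoing joined legs, and each tensored with an identity. Finally pair with the outgoing vectors. This computes the network, and the operator norm is submultiplicative. ∎

The next lemma is the central estimate. It bounds a sum over $m!$ orderings by a polynomial in $m$. Its proof is in Appendix A.

**Lemma 2.** *Let $X_1,\dots,X_m$ be independent centred real symmetric matrices with a common covariance tensor that satisfies $\rho\le1$ and $32m^2\mu\le1$. For a permutation $\pi$, put*

$$F=x^TX_1D_1X_2\cdots D_{m-1}X_my,\qquad F'_\pi=x'^TX_{\pi(1)}D'_1X_{\pi(2)}\cdots D'_{m-1}X_{\pi(m)}y',$$

*where the deterministic complex vectors and matrices have norm at most one. Then $\sum_\pi|\mathbb E\,FF'_\pi|\le82m^2\nu^2$.*

### 4.2 Unbiased powers of the true Hessian

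Put $A_i=H_i+2LI$ and $A=H+2LI$. Under (A1), the spectrum of $A$ lies in $[L,3L]$. Define

$$U_k=\frac1{(B)_k}\sum_{i_1,\dots,i_k\text{ distinct}}A_{i_1}\cdots A_{i_k},$$

$$\Phi_m(M_0,\dots,M_m)=\frac1{(B)_m}\sum_{i_1,\dots,i_m\text{ distinct}}M_0\epsilon_{i_1}M_1\cdots\epsilon_{i_m}M_m.$$

Expanding $A_i=A+\epsilon_i$ gives the Hoeffding decomposition

$$U_k-A^k=\sum_{m=1}^k\ \sum_{j_0+\dots+j_m=k-m}\Phi_m(A^{j_0},\dots,A^{j_m}).$$

Let $R=R(\zeta)=(\zeta I-A)^{-1}=\sum_jA^j\zeta^{-j-1}$. For any $r>\|A\|$, extracting a coefficient gives

$$U_k-A^k=\sum_{m=1}^k\frac1{2\pi i}\oint_{|\zeta|=r}\zeta^k\,\Phi_m(R,\dots,R)\,d\zeta.\tag{4}$$

We say that $W\succeq0$ *dominates* $M$ if $M=W^{1/2}DW^{1/2}$ with $\|D\|\le1$.

**Lemma 3.** *Suppose $1\le m\le k$, $k^2\le B$ and $32k^4\mu(T)\le1$. Suppose $W$ dominates $M_0,\dots,M_m$, with $\|W\|\le k$ and $\rho(T_W)\le1$. Then, for unit vectors $x,y$,*

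$$\|x^T\Phi_m(M_0,\dots,M_m)y\|_2\le13k^4\nu(T).$$

**Proof.** The matrices $X_i=B^{-1/2}W^{1/2}\epsilon_iW^{1/2}$ have covariance $T_W$, with $\mu(T_W)\le k^2\mu$ and $\nu(T_W)\le k^2\nu$. In the second moment, two tuples contribute only if one is a permutation of the other. The four end vectors contribute a factor of at most $\|W\|^2\le k^2$. By Lemma 2, the second moment is at most

$$\frac{B^m}{(B)_m}\,k^2\cdot82k^2\cdot k^4\nu^2.$$

Finally, $(B)_m/B^m\ge1-m^2/(2B)\ge1/2$. ∎

**Lemma 4.** *If $k^2\le B$, one can compute in time $e^{O(k)}\operatorname{poly}(P,B)$ a random matrix $\bar U_k$ with mean $A^k$ such that $\operatorname{Var}\ell(\bar U_k)\le2\operatorname{Var}\ell(U_k)$ for every real linear functional $\ell$.*

**Proof.** Choose $k$ disjoint groups of $n=\lfloor B/k\rfloor$ samples uniformly at random. Let $Y_c$ be the mean of the $A_i$ in group $c$, and put $V=\frac1{k!}\sum_\pi Y_{\pi(1)}\cdots Y_{\pi(k)}$. The recursion $V_\emptyset=I$, $V_J=|J|^{-1}\sum_{c\in J}Y_cV_{J\setminus\{c\}}$ computes $V$ with at most $k2^k$ matrix products. By symmetry, $\mathbb E[V\mid\text{data}]=U_k$.

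The matrix $V$ is the statistic $U_k$ for $k$ samples whose covariance has been divided by $n$. The Hoeffding terms of different orders are orthogonal. In passing from $U_k$ to $V$, the variance of the term of order $m$ is multiplied by

$$\frac{(B)_m}{(k)_m\,n^m}\le\Big(1+\frac1n\Big)^k\frac{k^k}{k!}\le e^{k+1}.$$

Let $\bar U_k$ be the average of $V$ over $\lceil e^{k+1}\rceil$ independent choices of the groups. The law of total variance gives the claim. ∎

## 5 Main Result

The *Gaussian model* $(H,T)$ is the one in which the entries of each sample are jointly Gaussian with the given mean and covariance.

**Theorem 5.** *Fix $a$, $L$ and $\eta\in(0,1]$.*

*(i) There is a polynomial-time estimator $\hat\lambda$ such that, under (A1)–(A3), with high probability*

$$|\hat\lambda-\lambda_*|\le\eta.$$

*In particular, $\hat\lambda+\eta\ge\lambda_1$ with high probability.*

*(ii) There is $C=C(L,\eta)$ with the following property. Let $(H,T)$ be any sequence satisfying (A1) and (A2). Let $\tilde\lambda$ be any estimator with $\mathbb P(\tilde\lambda\ge\lambda_1(H'))\to1$ uniformly over the Gaussian models $(H',T)$ with $\|H'-H\|_F\le C$. Then, in the Gaussian model $(H,T)$,*

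$$\mathbb P(\tilde\lambda\ge\lambda_*-\eta)\to1.$$

The models in (ii) satisfy (A1)–(A3) with $L+C$ in place of $L$. So (i) supplies a confidence bound of the kind considered in (ii), and the two parts match at every $(H,T)$.

The proof uses three lemmas. Throughout, $\delta=a\eta/120$.

**Lemma 6.** *Assume (A1). Let $k=\lceil30L\eta^{-1}\log P\rceil$ and $\hat\lambda_{pow}=\|\bar U_k\|_F^{1/k}-2L$. With high probability, $\hat\lambda_{pow}\le\lambda_*+\eta$. If $\lambda_*-\lambda_1\le\delta$, then also $\hat\lambda_{pow}\ge\lambda_1-\eta/2$ with high probability.*

**Proof.** Put $z=\lambda_*+1/k$, $r=z+2L\le5L$ and $W=G(z)=(rI-A)^{-1}$. Then $\|W\|\le k$ and $\rho(T_W)\le1$. Since $A\succeq0$, the matrix $W$ dominates $R(\zeta)$ on $|\zeta|=r$. For large $P$, equation (4) and Lemmas 3 and 4 give, for real unit vectors $x,y$,

$$\|x^T(\bar U_k-A^k)y\|_2\le19k^5\nu\,r^{k+1},\qquad\nu\le2P^{-a/2}.\tag{5}$$

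Sum the squares over all entries and apply Markov's inequality. With high probability, $\|\bar U_k\|_F\le2Pr^k$. Since $(2P)^{1/k}\le1+\eta/(10L)$, we get $\hat\lambda_{pow}\le\lambda_*+1/k+\eta/2$.

Now let $u$ be a top unit eigenvector of $H$, and let $r_1=\lambda_1+2L\ge L$. If $\lambda_*-\lambda_1\le\delta$, then

$$(r/r_1)^k\le e^{(\delta k+1)/L}\le e^2P^{a/4}.$$

By (5), $u^T\bar U_ku\ge r_1^k/2$ with high probability. Hence $\hat\lambda_{pow}\ge2^{-1/k}r_1-2L=\lambda_1-o(1)$. ∎

**Lemma 7.** *Assume (A1)–(A3). There is a polynomial-time estimator with $\hat\lambda_{var}\le\lambda_*+\delta$ with high probability. If $\lambda_*-\lambda_1\ge\delta$, then also $\hat\lambda_{var}\ge\lambda_*-\delta$ with high probability.*

**Lemma 8.** *Assume (A1), (A2) and $\lambda_*-\lambda_1>\eta$. For large $P$ there is a prior on matrices $H'$, all satisfying*

$$\lambda_1(H')\ge\lambda_*-\eta/2,\qquad\|H'-H\|_F\le C(L,\eta),$$

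*with the following property. Events whose probability tends to zero under the resulting mixture of Gaussian models $(H',T)$ also have probability tending to zero under the Gaussian model $(H,T)$.*

Lemmas 7 and 8 are proved in Appendices B and C.

**Proof of Theorem 5.** For (i), take $\hat\lambda=\max(\hat\lambda_{pow},\hat\lambda_{var})$. With high probability, both terms are at most $\lambda_*+\eta$. If $\lambda_*-\lambda_1\le\delta$, the first is at least $\lambda_*-\delta-\eta/2$. Otherwise the second is at least $\lambda_*-\delta$.

For (ii), if $\lambda_*-\eta\le\lambda_1$, use the hypothesis at $H'=H$. Otherwise the event $\{\tilde\lambda<\lambda_*-\eta/2\}$ has vanishing probability under the mixture of Lemma 8, and therefore under $(H,T)$. ∎

**Comments on the Proof:** Fourth moments are used only in Lemma 7, to estimate the unknown noise level. When $\lambda_*-\lambda_1\to0$, Lemma 6 already estimates $\lambda_1$ to any fixed accuracy from (A1) alone, with no spectral gap.

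**Remark.** Part (ii) establishes optimality given the first two moments, with the Gaussian law as the hardest case. A particular non-Gaussian family with additional known structure may admit a smaller confidence bound.

## 6 The Critical Batch Size for an Isolated Outlier

Let $W_1$ be the pseudo-inverse of $\lambda_1I-H$, and define

$$B_c=\Big\|\mathbb E\big[(W_1^{1/2}\epsilon_1W_1^{1/2})\otimes(W_1^{1/2}\epsilon_1W_1^{1/2})\big]\Big\|=B\,\rho(T_{W_1}).$$

This number depends only on the law of one sample.

**Theorem 9.** *Fix $\gamma\in(0,1)$. Assume (A1) and $\lambda_1-\lambda_2\ge\gamma$.*

*(i) Suppose $B_c\le(1-\gamma)B$, and let $k=\lceil12L\gamma^{-2}\log P\rceil$. With high probability, the polynomial-time estimator $\hat\lambda=|\operatorname{Tr}\bar U_k|^{1/k}-2L$ satisfies*

$$|\hat\lambda-\lambda_1|\le\nu\log^7P+1/P.$$

*(ii) Suppose $B_c\ge(1+\gamma)B$. Then $\lambda_*\ge\lambda_1+\gamma^2/3$. If (A2) also holds, no estimator of the top eigenvalue is uniformly consistent over the Gaussian models $(H',T)$ with $\|H'-H\|_F\le C$, for a suitable $C=C(L,\gamma)$.*

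For the Wigner covariance of Section 3 with $B\asymp P$, the error in (i) is $B^{-1/2}$ up to logarithms.

**Proof.** (i) Let $u$ be the top unit eigenvector, $\Pi=I-uu^T$ and $r_1=\lambda_1+2L$. Write

$$R=R_\perp+\frac{uu^T}{\zeta-r_1},\qquad R_\perp=\Pi R\Pi.$$

Take the trace in (4). Split each integrand according to the first position $j\in\{0,\dots,m\}$ at which the rank-one part occurs, leaving one term in which it never occurs.

*The term with only $R_\perp$.* It is analytic for $|\zeta|>\lambda_2+2L$, so we move its contour to radius $r_0=r_1-\gamma^2/2$. There $R_\perp$ is dominated by

$$W_0=R_\perp(r_0)\preceq(1-\gamma/2)^{-1}W_1.$$

By (2), $\rho(T_{W_0})\le(1-\gamma)(1-\gamma/2)^{-2}\le1$. Also $\|W_0\|\le2/\gamma\le k$. Apply Lemma 3 to each diagonal entry. Summed over $m$, these terms have $L^2$ norm at most $13Pk^5\nu r_0^{k+1}$. Our choice of $k$ gives $(r_0/r_1)^k\le P^{-2}$.

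*The other terms.* Use the radius $r=r_1+1/k$ and the matrix $W=G(\lambda_1+1/k)$. The difference $T_W-T_{\Pi W\Pi}$ is a sum of four tensors, each with one leg projected onto $u$. Each has Frobenius norm at most $\mu(T_W)\le k^2\mu$. Since $\Pi W\Pi\preceq W_1$, for large $P$ we have

$$\rho(T_W)\le1-\gamma+4k^2\mu\le1.$$

The term $j=0$ equals $u^T\Phi_m(R,\dots,R)u$, and the term $j=m$ vanishes. For $0<j<m$, rotate the trace so that it starts at $uu^T$. The term becomes $(\zeta-r_1)\,u^T\Phi_m(\cdots)u$, where one argument is $R_\perp^2$ and the others are $R$ or $R_\perp$. The matrix $W$ dominates $R$, $R_\perp$ and $R_\perp^2/k$. By Lemma 3, each of these $O(k^2)$ integrands has $L^2$ norm $O(k^5\nu)$. Moreover $r^k\le e\,r_1^k$.

Finally, $|\operatorname{Tr}A^k-r_1^k|\le Pr_0^k\le r_1^k/P$. Together with Lemma 4, these bounds give

$$\big\|r_1^{-k}\operatorname{Tr}\bar U_k-1\big\|_2=O(k^7\nu+1/P).$$

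Apply Markov's inequality at $\sqrt{\log P}$ times this bound. Taking the $k$th root multiplies the error by $O(1/k)$, which proves (i).

(ii) We have $G(\lambda_1+\gamma^2/3)\succeq(1+\gamma/3)^{-1}W_1$. Hence

$$\rho(\lambda_1+\gamma^2/3)\ge(1+\gamma)(1+\gamma/3)^{-2}>1.$$

If $\tilde\lambda$ were uniformly consistent, Theorem 5(ii) would apply to $\tilde\lambda+\gamma^2/9$ with $\eta=\gamma^2/9$. It would force $\tilde\lambda\ge\lambda_1+\gamma^2/9$ with probability tending to one, a contradiction. ∎

## 7 Extension to Gauss-Newton and Other Positive Semi-Definite Matrices

For Gauss-Newton and Fisher matrices, the tensor conditions follow from a condition on curvature along single directions.

**Proposition 10.** *Suppose $H_i\succeq0$ and $\mathbb E(x^TH_ix)^2\le\kappa(x^THx)^2$ for all $x$, where $\kappa\ge1$. With $f=\|H\|_F$,*

$$\tau\le\frac{\kappa f^2}B,\qquad\mu\le\frac{2\kappa\lambda_1^{1/2}f^{3/2}}B,\qquad\lambda_*-\lambda_1\le f\sqrt{\frac\kappa B}.$$

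**Proof.** For $M\succeq0$, diagonalising $M$ and using Minkowski's inequality gives $\|\operatorname{Tr}(MH_i)\|_2\le\sqrt\kappa\operatorname{Tr}(MH)$. Applying this twice gives $\|\operatorname{Tr}(H_1H_2)\|_2\le\kappa f^2$.

Let $T^0$ be the uncentred second moment tensor divided by $B$. In the flattening $ab|cd$ we have $0\preceq T\preceq T^0$. Hence $\tau\le\|T^0\|_F\le\kappa f^2/B$.

For a unit vector $u$,

$$|u^TH_1H_2u|^2\le(u^TH_1u)(u^TH_2u)\operatorname{Tr}(H_1H_2).$$

Hölder's inequality with exponents $4/3$ and $4$ then gives $B^2\mu(T^0)^2\le(\kappa f^2)^{3/2}\kappa^{1/2}\lambda_1$. Centring changes $\mu$ by at most $\lambda_1f/B$, and $\lambda_1\le f$. The last claim follows from $\rho(z)\le\tau/(z-\lambda_1)^2$. ∎

Suppose $\kappa$, $\lambda_1$ and $\operatorname{Tr}H^2/B$ are bounded, and $B$ is at least a fixed positive power of $P$. Then $\mu=O(B^{-1/4})$, so (A1) and (A2) hold. If moreover $B/\operatorname{Tr}H^2\to\infty$, Lemma 6 estimates $\lambda_1$ to any fixed accuracy.

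If the samples have rank at most $d$, the batch Hessian obeys

$$\lambda_1(H_{batch})\ge\frac{\operatorname{Tr}H_{batch}}{dB}=(1+o_{\mathbb P}(1))\frac{\operatorname{Tr}H}{dB}.$$

For example, take $\lambda_j=j^{-3/4}$, fixed $d$ and $\kappa$, and $B\asymp P^{1/8}$. The batch sharpness grows at least as fast as $P^{1/8}$, while the estimator of Theorem 9 converges to $\lambda_1=1$.

## 8 Conclusion

For delocalised mean-field noise of bounded kurtosis, one batch certifies that the sharpness is at most $\lambda_*$, up to any fixed error. For Gaussian samples with the same two moments, nothing smaller can be certified. For an isolated outlier, the transition occurs at the batch size $B_c$, and second moments suffice above it.

The results are asymptotic, the exponents in the running times are large, and we report no experiments. It remains open whether an estimator with a cost comparable to Lanczos iteration can reach the same threshold in this generality.

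## References

- O. Ajanki, L. Erdős and T. Krüger. Stability of the matrix Dyson equation and random matrices with correlations. *Probab. Theory Related Fields*, 2019.
- N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM*, 1995.
- S. Ameli, C. van der Heide, L. Hodgkinson and M. Mahoney. Spectral estimation with deformed decompression. arXiv:2611.26945, 2026.
- Z. Bai and J. Yao. On sample eigenvalues in a generalized spiked population model. *J. Multivariate Anal.*, 2012.
- J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.
- A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.
- A. Bandeira, G. Cipolloni, D. Schröder and R. van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453, 2024.
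- F. Benaych-Georges and R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.
- T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 2024.
- D. De and D. Kunisky. Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise. arXiv:2510.08541, 2025.
- J. Ding, S. Hopkins and D. Steurer. Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. arXiv:2008.13735, 2020.
- N. El Karoui. Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Ann. Statist.*, 2008.
- D. Evans and R. Høegh-Krohn. Spectral properties of positive maps on C\*-algebras. *J. London Math. Soc.*, 1978.
- D. Granziol, S. Zohren and S. Roberts. Learning rates as a function of batch size: a random matrix theory approach to neural network training. *JMLR*, 2022. arXiv:2006.09092.
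- S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.
- W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.
- X. Mestre. Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Trans. Inform. Theory*, 2008.
- J. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 2012.
- A. Montanari, D. Reichman and O. Zeitouni. On the limitation of spectral methods. *NeurIPS*, 2015.
- A. Perry, A. Wein, A. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, 2018.
- L. Stephan and L. Massoulié. Non-backtracking spectra of weighted inhomogeneous random graphs. *Math. Stat. Learn.*, 2022.
- M. Talagrand. *Spin Glasses: A Challenge for Mathematicians*. Springer, 2003.
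- J. Tropp. Second-order matrix concentration inequalities. *Appl. Comput. Harmon. Anal.*, 2018.

## Appendix A. Proof of the Central Lemma

We prove Lemma 2. For $m=1$, Cauchy-Schwarz gives the bound $\sigma_*^2$. Let $m\ge2$.

The expectation $\mathbb E\,FF'_\pi$ is a network with one covariance tensor for each $X_i$. Vertex $i$ has a *first pair* of legs from $F$ and a *second pair* from $F'_\pi$. Call a pair *passing* if it has one incoming and one outgoing leg, and *turning* otherwise. In Lemma 1, a vertex with two passing pairs costs $\rho\le1$. A vertex with exactly one turning pair costs $\mu\le1$.

Start with the order $1,\dots,m$. Declare $x$ incoming and $y$ outgoing. Declare each of $x',y'$ incoming if it is attached to vertex $m$, and outgoing otherwise. All first pairs are then passing. The second pairs at vertices $1$ and $m$ are turning, so these two vertices cost $\mu$ each.

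Call $\{i,i+1\}$ a *break* if $i$ and $i+1$ are not neighbours in the list $\pi(1),\dots,\pi(m)$. Suppose there are $b\ge1$ breaks. At least $b-2$ of them avoid the vertices $1$ and $m$. Keeping those for which $i$ has the more common parity, we obtain at least $\lceil b/2\rceil-1$ disjoint breaks.

Consider one of these breaks. If either of its vertices has a turning second pair, that vertex already costs $\mu$. Otherwise, exchange $i$ and $i+1$ in the order. This reverses the edge between them in $F$. It reverses no other edge, because they are not neighbours in $F'_\pi$. Both first pairs become turning and both second pairs remain passing, so both vertices now cost $\mu$.

The exchanges are disjoint and do not affect one another. Hence $|\mathbb E\,FF'_\pi|\le\mu^{1+\lceil b/2\rceil}$ when $b\ge1$, and $|\mathbb E\,FF'_\pi|\le\mu^2$ when $b=0$.

The breaks cut $\{1,\dots,m\}$ into $b+1$ intervals. Each interval appears in $\pi$ as a consecutive increasing or decreasing block. So the number of permutations with $b$ breaks is at most

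$$\binom{m-1}b(b+1)!\,2^{b+1}\le2(4m)^b.$$

It follows that

$$\sum_\pi|\mathbb E\,FF'_\pi|\le2\mu^2+2\mu^2(4m+16m^2)\sum_{j\ge0}(16m^2\mu)^j\le82m^2\mu^2.\qquad∎$$

## Appendix B. Estimating the Noise Level

We prove Lemma 7. Constants in this appendix depend only on $L$ and $\delta$.

### B.1 Reduction to a trace

Put $s=\delta/(12L)$, and choose $J$ with $(1-\delta/(16L))^{J+1}\le s$. For $z\in[-L,2L]$ and even $m\ge2$, define

$$W_z=\sum_{j=0}^J\frac{A^j}{(z+2L)^{j+1}},\qquad\theta_z=B^{-m}\,\mathbb E\big[\operatorname{Tr}(\epsilon_1W_z\cdots\epsilon_mW_z)^2\big].$$

The number $\theta_z$ is the trace of the $m$th power of the self-adjoint map $\mathcal S$ associated with $T_{W_z}$. Therefore

$$\rho(T_{W_z})^m\le\theta_z\le\rho(T_{W_z})^{m-2}\,\tau(T_{W_z})^2.$$

If $z\ge\lambda_1+\delta/4$, then $(1-s)G(z)\preceq W_z\preceq G(z)$ and $\tau(T_{W_z})\le16L^2/\delta^2$. By (2) and (3), for a sufficiently large fixed $m$:

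- If $z\ge\lambda_*+\delta/4$, then $\rho(z)\le(1-s)^2$, so $\theta_z\le1/4$.
- If $\lambda_1+\delta/4\le z\le\lambda_*-\delta/4$, then $\rho(z)\ge(1-s)^{-2}$, so $\theta_z\ge1$.

Below we construct $\hat\theta_z$ with $\|\hat\theta_z-\theta_z\|_2\to0$ uniformly. Take a grid of spacing $\delta/4$ in $[-L,2L]$. Let $\hat\lambda_{var}$ be the largest grid point with $\hat\theta_z\ge1/2$, or $-L$ if there is none. The first case gives $\hat\lambda_{var}\le\lambda_*+\delta$ with high probability. If $\lambda_*-\lambda_1\ge\delta$, the second case applies to a grid point in $[\lambda_*-\delta/2,\lambda_*-\delta/4]$, which gives the lower bound.

### B.2 Estimating the trace

Split the batch into $2m(J+1)$ disjoint groups of equal size $n\asymp B$.

From $2m$ groups, form independent matrices $D_{j,i}$ for $j\le m$ and $i\le n$. Each is a difference of two samples divided by $\sqrt2$. They are centred, have the covariance of $\epsilon_1$, and satisfy (A3), because $(L+3)/2\le L$.

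From the other groups, form independent copies $X_1,\dots,X_m,X'_1,\dots,X'_m$ of

$$\sum_{j=0}^J(z+2L)^{-j-1}Y_1\cdots Y_j,$$

where the $Y_j$ are means of the $A_i$ over distinct groups. For $\mathbf i\in\{1,\dots,n\}^m$, put

$$F_{\mathbf i}=B^{-m/2}\operatorname{Tr}(D_{1,i_1}X_1\cdots D_{m,i_m}X_m).$$

Define $F'_{\mathbf i}$ in the same way with $X'$ in place of $X$. Then $\hat\theta_z=n^{-m}\sum_{\mathbf i}F_{\mathbf i}F'_{\mathbf i}$ is unbiased for $\theta_z$ and computable in polynomial time.

*The conditional variance.* By Minkowski's inequality, (A3) extends to linear maps with values in a Euclidean space. Applying this to one variable at a time gives $\mathbb E[F_{\mathbf i}^4\mid X]\le L^m\,\mathbb E[F_{\mathbf i}^2\mid X]^2$. Summands whose indices agree in no coordinate are conditionally independent. Since $X$ and $X'$ are independent,

$$\mathbb E\operatorname{Var}(\hat\theta_z\mid X,X')\le\frac mnL^m\big(\mathbb EF_{\mathbf i}^2\big)^2.$$

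Write each group mean as $A+E$, where $E$ is centred with covariance $(B/n)T$. This expands $F_{\mathbf i}$ into a bounded number of terms. The second moment of each is, up to a bounded factor, a network of boundedly many copies of $T$ joined through bounded matrices. No vertex is joined to itself, since $m\ge2$. Lemma 1 and (A2) give $\mathbb EF_{\mathbf i}^2=O(1)$. The expected conditional variance is therefore $O(1/B)$.

*The conditional mean.* The quantity $\mathbb E[\hat\theta_z\mid X,X']$ is a network of $m$ copies of $T$ joined through the $X_j$ and $X'_j$. Expand the group means again. The terms containing no $E$ sum to $\theta_z$.

The second moment of any other term is a network with two copies of these $m$ vertices and one further vertex for each $E$ present. Choose an $E$ that is the first such factor within some $X_j$ or $X'_j$. Since $m\ge2$, its vertex is joined by exactly one edge to vertex $j$ of the first copy. Put that vertex $j$ first in the order and the chosen $E$ second. The latter costs $\mu$, and every other vertex costs at most $\tau$. The second moment is thus $O(\mu)$.

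Altogether, $\operatorname{Var}\hat\theta_z=O(1/B+\mu)\to0$. ∎

## Appendix C. The Least Favourable Perturbation

We prove Lemma 8. Put $z=\lambda_*-\eta/2$, $G=G(z)$ and $\tilde K_l=G^{1/2}K_lG^{1/2}$. In this appendix, $\rho$, $\mu$, $\tau$ and $\mathcal S$ refer to $\tilde T=T_G$. By (2) and (3),

$$\rho\ge\beta^3,\qquad\tau\le\tau_0,\qquad\mu\to0,$$

where $\beta=(1-\eta/(6L))^{-2/3}>1$ and $\tau_0=4L^2/\eta^2$. For $g\sim\mathcal N(0,I_P)$, define

$$Q_g(X)=g^TXg-\operatorname{Tr}X,\qquad M=M(g)=\tfrac12\sum_lQ_g(\tilde K_l)\,\tilde K_l.$$

For symmetric $X,Y$ we have $\mathbb E\,Q_g(X)Q_g(Y)=2\operatorname{Tr}(XY)$. Hence $\mathbb E\|M\|_F^2=\tau^2/2$.

### C.1 The perturbation has a large eigenvalue

The map $\mathcal S$ preserves positive semi-definiteness, so its spectral radius is an eigenvalue with a positive semi-definite eigenmatrix (Evans and Høegh-Krohn, 1978). Take a real $N\succeq0$ with $\|N\|_F=1$ and $\mathcal S(N)=\rho N$. For a unit vector $u$,

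$$\rho\,u^TNu=\operatorname{Tr}\big(N\mathcal S(uu^T)\big)\le\|\mathcal S(uu^T)\|_F\le\mu.$$

So $\|N\|\le\mu/\rho\le\mu$.

We test $M$ on the vector $y=Ng$. We have $\mathbb E|y|^2=1$ and $\operatorname{Var}|y|^2=2\operatorname{Tr}N^4\le2\mu^2$. The function $\psi(g)=y^TMy$ satisfies

$$\mathbb E\psi=\sum_l\operatorname{Tr}(\tilde K_lN\tilde K_lN)=\rho,\qquad\nabla\psi=\sum_l(y^T\tilde K_ly)\,\tilde K_lg+2NMy.$$

By the equivalence of moments for Gaussian polynomials of bounded degree,

$$\mathbb E|NMy|^2\le\mu^2\,\mathbb E\big[\|M\|_F^2|y|^2\big]=O(\mu^2\tau^2).$$

The other term of $\nabla\psi$ is cubic in $g$. Its Hermite component of degree three has second moment at most $6\|(I\otimes I\otimes N\otimes N)\tilde T\|_F^2\le6\mu^2$. Its linear component is

$$\Big(\sum_l\operatorname{Tr}(\tilde K_lN^2)\tilde K_l+2\rho N^2\Big)g.$$

The first matrix here has Frobenius norm at most $\mu\operatorname{Tr}N^2=\mu$, as one sees by diagonalising $N^2$. The second has Frobenius norm at most $2\rho\|N\|\le2\mu$.

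The Gaussian Poincaré inequality now gives $\operatorname{Var}\psi\le\mathbb E|\nabla\psi|^2=O(\mu^2)$. Therefore $\lambda_1(M)\ge\psi/|y|^2=\rho+o_{\mathbb P}(1)$.

### C.2 The prior

For large $P$, with probability at least $1/2$ we have $\beta^2\le\lambda_1(M)\le\|M\|_F\le2\tau_0$. So there is an integer $j\ge2$ for which the event

$$\mathcal G=\{\beta^j\le\lambda_1(M)<\beta^{j+1},\ \|M\|_F\le2\tau_0\}$$

has probability at least $p=p(L,\eta)>0$. Put $t=\beta^{-j}$. Draw $g$ conditionally on $\mathcal G$, and set

$$h_l=\tfrac t2Q_g(\tilde K_l),\qquad H'=H+\sum_lh_lK_l.$$

Then $G^{1/2}(zI-H')G^{1/2}=I-tM$, which is not positive definite. Hence $\lambda_1(H')\ge z$. Also $\|H'-H\|_F\le\|zI-H\|\,\|M\|_F\le6L\tau_0$.

### C.3 The likelihood ratio

Write the Gaussian samples as $H_i=H+\sqrt B\sum_l\xi_{il}K_l$, and let $\xi=B^{-1/2}\sum_i\xi_i$. Under the law $\mathbb P_0$ of the model $(H,T)$, the vector $\xi$ is standard Gaussian. The mixture $\mathbb P_1$ has likelihood ratio

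$$\Lambda(\xi)=\mathbb E_h\exp\big(\langle h,\xi\rangle-|h|^2/2\big).$$

For each $P$ the prior has bounded support, so $\Lambda$ is smooth. For independent draws $h,h'$ from the prior,

$$\mathbb E_0\Lambda^2=\mathbb E\,e^{\langle h,h'\rangle},\qquad\mathbb E_0|\nabla\Lambda|^2=\mathbb E\,\langle h,h'\rangle e^{\langle h,h'\rangle}.$$

For $1\le q\le\sqrt\beta$, we have $q\langle h,h'\rangle=\frac12Q_{g'}(X)$ with $X=qt^2M(g)$. On $\mathcal G$, this matrix satisfies $\lambda_1(X)\le\beta^{-1/2}$ and $\|X\|_F\le2\tau_0$. Removing the conditioning on $g'$ costs a factor of $1/p$. Thus, for each $g\in\mathcal G$,

$$\mathbb E_{h'}e^{q\langle h,h'\rangle}\le\frac{e^{-\operatorname{Tr}X/2}}{p\,\det(I-X)^{1/2}}\le\frac1p\exp\Big(\frac{\tau_0^2}{1-\beta^{-1/2}}\Big).$$

Here we used $-\log(1-x)-x\le x^2/(2(1-c))$ for $x\le c$, where $0\le c<1$. Since $xe^x\le e^{\sqrt\beta x}/(\sqrt\beta-1)$, both $\mathbb E_0\Lambda^2$ and $\mathbb E_0|\nabla\Lambda|^2$ are at most a constant $C_1$.

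It remains to keep $\Lambda$ away from zero. We use a convexity argument due to Talagrand (2003). By the Paley-Zygmund and Markov inequalities, the set

$$\Omega=\{\Lambda\ge1/2,\ |\nabla\Lambda|\le3C_1\}$$

has Gaussian measure at least $1/(8C_1)$. The function $\log\Lambda$ is convex, so

$$\log\Lambda(\xi)\ge-\log2-6C_1\operatorname{dist}(\xi,\Omega).$$

Gaussian concentration gives $\mathbb P_0(\Lambda<x)\le\varphi(x)$, where $\varphi$ does not depend on $P$ and $\varphi(x)\to0$ as $x\downarrow0$. For any event $\mathcal E$, possibly involving independent auxiliary randomness,

$$\mathbb P_0(\mathcal E)\le\varphi(x)+\mathbb P_1(\mathcal E)/x.$$

If $\mathbb P_1(\mathcal E)\to0$, letting $P\to\infty$ and then $x\downarrow0$ shows that $\mathbb P_0(\mathcal E)\to0$. ∎
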